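# Robust output-feedback stabilization under one norm-bounded time-varying uncertainty is undecidable with two unmeasured states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time linear systems with a single unstructured, memoryless, arbitrarily time-varying norm-bounded uncertainty are considered when only part of the state is measured. It is shown that no algorithm decides whether such a system can be robustly stabilized by a causal controller. No algorithm even separates two extreme cases: a periodic memoryless gain brings the state to zero in finite time for uncertainties of any size, or an uncertainty of norm at most one makes every controller diverge exponentially. This holds in a fixed dimension, with two unmeasured states and an uncertainty block with two rows. Both numbers are the smallest possible for this gap: if either is at most one, robust dead-beat stabilizability is characterized by four subspace conditions that can be checked in polynomial time.

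## 1. Introduction

The norm-bounded description is a standard uncertainty model in robust control, largely because it leads to Linear Matrix Inequalities (LMIs). In [2] it was used for state-feedback Model Predictive Control (MPC), and in [3] free control moves were added by means of the S-procedure. In [1], Franzè, Mattei, Ollio and Scordamaglia consider partial state measurements and pose a constrained output-feedback stabilization problem. Their scheme gives sufficient conditions and starts from a gain certified by a quadratic function and a constant multiplier. Behind this line of work lies a basic question: which partially measured norm-bounded plants can be stabilized at all, and how closely can a computable design approach that class?

For a single unstructured block there are reasons to expect a simple answer. Quadratic stabilization by linear dynamic output feedback is an $H_\infty$ problem [4], [5], and hence an LMI problem [6]. For standard classes of unstructured dynamic uncertainty, nonlinear or time-varying controllers bring no improvement [7], [8]. For constant uncertainty and measured states, every compact set of stabilizable plants admits a common nonlinear dynamic controller [9].

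The known negative results concern other settings. Linear static output feedback is NP-hard [10], [11] and $\exists\mathbb R$-complete [12], but it is decidable. Boundedness of switched matrix products is undecidable [13], but their growth rate can be approximated to any accuracy. Closest to the present work are [14], where approximation problems for partially observed Markov decision processes are shown to be undecidable, and [15], where reachability is shown to be undecidable for linear systems whose inputs lie in a finite union of affine subspaces. In both, discrete choices are part of the model.

In this paper the plant is linear, its inputs range over a vector space, and the uncertainty ranges over a full norm ball. For discrete time and memoryless, arbitrarily time-varying uncertainty, the following is proved.

- With two unmeasured states and an uncertainty block with two rows, no algorithm distinguishes plants with infinite robustness margin from plants that no causal controller stabilizes (Theorem 1).
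- Consequently, every terminating sufficient test rejects plants with infinite margin, the horizon needed for a contraction has no computable bound, and the problem posed in [1], read locally around the origin, is undecidable (Corollaries 1 and 2).
- With at most one unmeasured state, or a block with one row, robust dead-beat stabilizability has an exact polynomial-time test (Theorem 2).

The mechanism is that a memoryless uncertainty is inactive whenever its input $q$ vanishes. Two unmeasured states suffice to penalize a controller that leaves $q$ nonzero at two consecutive instants. Avoiding this penalty forces discrete choices, which are arranged to trace the run of a counter machine.

Encoding a computation by such choices follows the idea of [15]. Switching the control action off periodically is familiar from act-and-wait control [16], and periodic compensation was used against constant gain uncertainty in [7]. Theorem 2 uses the subspaces of geometric disturbance decoupling [17], [18].

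## Notation and preliminary results

The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm, and $\|\cdot\|_\infty$ the maximum norm or its induced matrix norm. Tuples denote stacked column vectors. Consider the plant

$$
\begin{aligned}
x(t+1)&=\Phi x(t)+Gu(t)+B_p\,p(t), & y(t)&=Cx(t),\\
q(t)&=C_qx(t)+D_qu(t), & p(t)&=\Delta(t)q(t),
\end{aligned}
\tag{1}
$$

with $x\in\mathbb R^n$ and rational matrices. The matrix $C$ selects the measured state components. A sequence of real matrices $\Delta(t)$ is *admissible* if $\|\Delta(t)\|\le1$ for all $t\ge 0$.

A *counter graph* is a finite directed graph, with loops and parallel edges allowed. It has a source without incoming edges and a sink without outgoing edges. Each edge $e$ carries an increment $\delta_e\in\{-1,0,1\}^3$ and a diagonal $3\times3$ test matrix $Z_e$ with entries in $\{0,1\}$. A *run* from $c_0\in\mathbb Z^3$ is a path $e_0,e_1,\dots$ starting at the source such that

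$$
Z_{e_k}c_k=0,\qquad c_{k+1}=c_k+\delta_{e_k}.
$$

**Lemma 1.** *There is a counter graph for which the set*

$$
\mathcal H=\{N\ge1:\ \text{some run from }(N,0,0)\text{ reaches the sink}\}
$$

*is undecidable.*

*Proof.* By [19, Ch. 14], there is a fixed two-counter program for which halting from $(N,0)$ is undecidable. Its instructions are "increment and jump", "jump if zero, otherwise decrement and jump", and "halt". Take the instructions as vertices, make "halt" the sink, and add a source leading to the first instruction. Increments and zero branches are single edges.

The nonzero branch for counter $i$ is replaced by the following sequence:

1. an edge decrementing counter $i$;
2. a loop decrementing counter $i$ and incrementing counter 3;
3. an edge testing counter $i$;
4. a loop incrementing counter $i$ and decrementing counter 3;
5. an edge testing counter 3.

If counter 3 is initially zero, this sequence can be completed exactly when counter $i$ is positive. Its only net effect is to decrement counter $i$. Hence a run reaches the sink exactly when the program halts. $\square$

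This graph is fixed from now on, and its edges are numbered $0,\dots,E-1$.

## 2. Problem formulation

A *controller* is any sequence of maps $u(t)=g_t(y(0),\dots,y(t))$. No linearity, continuity or bound on memory is required. Three decision problems are considered.

**Robust Output Feedback Stabilization (ROFS).** *Given (1), decide whether some controller achieves $x(t)\to0$ for all $\|x(0)\|\le1$ and all admissible $\Delta$.* $\square$

**Robust Dead-Beat stabilization (RDB).** *Given (1), decide whether there are a controller and a time $T$ such that $x(t)=0$ for all $t\ge T$, all $\|x(0)\|\le1$ and all admissible $\Delta$.* $\square$

The third is the problem of [1], with the initial state ranging over a neighbourhood of the origin.

**Constrained Output Feedback Stabilization (COFS).** *Given (1) and positive bounds on $\|u(t)\|$, $\|y(t)\|$ and $\|u(t+1)-u(t)\|$, decide whether some law $u=g(y)$ makes the origin asymptotically stable and respects the bounds from a neighbourhood of the origin, for all admissible $\Delta$.* $\square$

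The *robustness margin* is the supremum of the radii $\rho$ for which ROFS has a positive answer under $\|\Delta(t)\|\le\rho$.

**Remark 1.** In [1] the block $\Delta$ is square. A block with two rows is covered by adding zero columns to $B_p$. In [1] the block may also be read as a convolution operator. Only the memoryless reading is used here, and the distinction is essential.

## 3. Plant design

### 3.1. Unmeasured states

Let $p=(p_1,p_2)\in\mathbb R^2$, let $f$ be a scalar control input, and let $\kappa>0$. Consider

$$
\begin{aligned}
h_1(t+1)&=p_1(t), & z(t+1)&=h_1(t)-p_2(t),\\
h_2(t+1)&=h_1(t), & v(t+1)&=\kappa\,\big(h_2(t)-f(t)\big),
\end{aligned}
\tag{2}
$$

where $z,v$ are measured and $h_1,h_2$ are not. For $t\ge0$,

$$
z(t+2)=p_1(t)-p_2(t+1),\qquad v(t+3)=\kappa\,\big(p_1(t)-f(t+2)\big).
\tag{3}
$$

Thus $f(t+2)$ is an estimate of $p_1(t)$, and $v(t+3)$ is its amplified error. Define

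$$
m(t)=\min\{\|q(t)\|,\|q(t+1)\|\}.
$$

**Lemma 2.** *Let a plant consist of (2) and further measured states. Suppose that $q(t)$ and the updates of these further states depend only on $y(t)$ and $u(t)$.*

*(i) Given a set $\mathcal A$ of instants, put $f(t+2)=z(t+2)$ for $t\in\mathcal A$ and $f(t+2)=0$ otherwise. If $\{t,t+1\}\setminus\mathcal A$ is nonempty and $q$ vanishes on it, then $v(t+3)=0$, whatever the size of $\Delta$.*

*(ii) If $h_1(0)=h_2(0)=0$, then for every controller there is an admissible $\Delta$ such that*

$$
|v(t+3)|\ge \kappa\, m(t)/2\qquad\text{for all }t\ge0.
\tag{4}
$$

*Proof.* (i) If $t\notin\mathcal A$, then $p_1(t)=0=f(t+2)$. Otherwise $t+1\notin\mathcal A$, so $p_2(t+1)=0$ and $f(t+2)=p_1(t)$.

(ii) Consider signals with $p_2(0)=0$ and $p_1(t)=p_2(t+1)=\pi(t)$. They give $z(t)=0$ for all $t\ge1$. By (3), the values of $y$, $u$ and $q$ up to time $t+2$ then depend only on $\pi(0),\dots,\pi(t-1)$. Hence $\pi(t)$ can be chosen recursively so that

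$$
|\pi(t)|=m(t)/2,\qquad \pi(t)f(t+2)\le0.
$$

This gives (4). Both components of $p(t)$ have modulus at most $\|q(t)\|/2$. Put $\Delta(t)=p(t)q(t)^T/\|q(t)\|^2$ when $q(t)\ne0$, and $\Delta(t)=0$ otherwise. This sequence is admissible, and the signals just constructed are the closed-loop solution for it. $\square$

**Remark 2.** A five-state example already shows an infinite gap with respect to LMI design. Add to (2) an input $r$ and a measured state $d(t+1)=v(t)-r(t)$, and let $q=(r,d)$. Apply $(f,r)=(z,v)$ at even times and $(f,r)=0$ at odd times. Then $q$ vanishes at odd times, so $v(t)=0$ for $t\ge3$. It follows that $x(5)=0$ for uncertainties of any size.

Now regard $p$ as an external input, with $x(0)=0$ and with $p_1(0)=p_2(1)=\pm1$ as its only nonzero values. Under any controller, one of the two signs gives $|q_1(3)+q_2(4)|=|v(3)|\ge\kappa$. The $\ell_2$ gain from $p$ to $q$ is therefore at least $\kappa/2$. No small-gain certificate, and in particular no S-procedure certificate with a constant multiplier, guarantees a radius above $2/\kappa$.

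### 3.2. Measured states

Set

$$
L=3E,\qquad H=L+1,\qquad \Lambda=2^{L+1},\qquad
\theta=\frac{2^{-(H+L)}}{240E},\qquad \kappa=\frac{16}{\theta}.
\tag{5}
$$

The input $u$ consists of $f$, scalars $r_0,\dots,r_H$, and one vector $w_e=(a_e,\gamma_e)\in\mathbb R\times\mathbb R^3$ for each edge. The state is $x=(y,h_1,h_2)$, where

$$
y(t)=\big(z(t),\ v(t),\dots,v(t-H-1),\ u(t-1),\dots,u(t-H-1)\big).
\tag{6}
$$

Apart from (2), the plant thus consists of shift registers. Values with negative time arguments are components of the initial state.

### 3.3. Uncertainty output

For an integer $N\ge1$, define

$$
b=N\,(1,N,0,0),\qquad M_e(a,\gamma)=(a,\gamma+a\delta_e),
$$

and

$$
\bar v(t)=v(t-H)-\sum_{i=0}^{H}r_i(t-i).
\tag{7}
$$

A multiple of $(1,c)$ represents the counter values $c$, and $M_e$ updates them. The inputs $r_i$ can cancel an error $v$ before it leaves the register.

For each vertex $j$ other than the sink, define the balance

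$$
\beta_j(t)=\sum_{e\text{ out of }j}w_e(t)-\Lambda\sum_{e\text{ into }j}M_ew_e(t-L)-\mathbf 1_{\{j=\text{source}\}}\,b\,\bar v(t).
\tag{8}
$$

Let $\varepsilon(t)$ stack all the $r_i(t)$, all the balances $\beta_j(t)$ and all the tests $Z_e\gamma_e(t)$. Assign to edge $e$ the set of offsets

$$
O_e=\{3e+1\}\cup\{3e':0\le e'<E,\ e'\ne e\}.
$$

This set lies in $\{0,\dots,L-2\}$ and contains no two consecutive integers. Finally, let

$$
q(t)=\Big(\varepsilon(t),\ \varepsilon(t-1),\ \big(w_e(t-o)\big)_{0\le e<E,\ o\in O_e}\Big).
\tag{9}
$$

This is a linear function of $y(t)$ and $u(t)$. Equations (2), (6) and (9) therefore define a plant $\mathcal P_N$ of the form (1), to which Lemma 2 applies.

**Lemma 3.** *Along every trajectory of $\mathcal P_N$, for $t\ge0$ and $e\ne e'$,*

$$
\|\varepsilon(t)\|_\infty\le m(t),\qquad
\min\{\|w_e(t)\|_\infty,\|w_{e'}(t)\|_\infty\}\le m(t+3e).
$$

*Proof.* The vector $\varepsilon(t)$ is a block of both $q(t)$ and $q(t+1)$. The vector $w_{e'}(t)$ is a block of $q(t+3e)$, and $w_e(t)$ is a block of $q(t+3e+1)$. $\square$

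## 4. Output feedback with two unmeasured states

### 4.1. Halting case

When the graph has a halting run, the controller first reduces the effect of the unknown initial state to a single error value. It then disposes of that value along the run.

**Lemma 4.** *Let $N\in\mathcal H$. There are $T$ and matrices $K(0),\dots,K(T-1)$ such that $u(t)=K(t)y(t)$ gives $x(T)=0$ for every $x(0)$ and every sequence $\Delta$, of any size.*

*Proof.* Let $e_0,\dots,e_{\ell-1}$ be a run from $c_0=(N,0,0)$ to the sink. Put $t_k=2H+4+kL$ and

$$
\mathcal A=\{0,\dots,L\}\cup\{H+1,H+2\}\cup\bigcup_{k<\ell}(t_k+O_{e_k}).
$$

Both $t$ and $t+1$ belong to $\mathcal A$ only if $t\le L-1$ or $t=H+1$.

All inputs are zero except for the following ones.

1. For $t\in\mathcal A$, put $f(t+2)=z(t+2)$.
2. At $t=0$ and $t=H+1$, put
$$
r_i(t)=v(t+i-H)-\sum_{j=i+1}^{H}r_j(t+i-j),\qquad 0\le i\le H.
$$
3. Put $w_{e_0}(t_0)=b\,v(t_0-H)$ and
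$$
w_{e_k}(t_k)=\Lambda M_{e_{k-1}}w_{e_{k-1}}(t_k-L),\qquad 1\le k<\ell.
$$

By (6), each input is a linear function of the current $y$. Rule 2 and (7) give

$$
\bar v(t)=0\quad(0\le t\le2H+1),\qquad
\bar v(t)=v(t-H)\quad(t\ge2H+2).
\tag{10}
$$

Rule 3 gives $w_{e_k}(t_k)=N\Lambda^kv(H+4)\,(1,c_k)$. Hence all tests vanish at all times $t\ge0$.

We show by induction on $t$ that $q(t)=0$ whenever $t\notin\mathcal A$. Suppose that this holds before time $t$. By Lemma 2(i), $v(s)=0$ for $H+2\le s\le t$, except possibly at $s=H+4$. By (10), $\bar v(s)=0$ for $0\le s\le t$, except possibly at $s=t_0$, where it equals $v(H+4)$. Rule 3 then makes all balances vanish for $L\le s\le t$. Therefore

$$
\varepsilon(s)=0\qquad\text{for }L\le s\le t,\ s\ne H+1.
$$

If $t\notin\mathcal A$, then $t\ge L+1$ and $t\notin\{H+1,H+2\}$, so $\varepsilon(t)=\varepsilon(t-1)=0$. The remaining blocks of (9) vanish by the definition of $\mathcal A$. This completes the induction.

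It follows that $p(t)=0$ for $t\ge t_\ell-1$, that $v(t)=0$ for $t>H+4$, and that $u(t)=0$ for $t>t_\ell$. All states therefore vanish at $T=t_\ell+H+2$. $\square$

### 4.2. Non-halting case

An arbitrary controller need not make $q$ vanish exactly, and it may use several edges at once. The next result shows that small violations still force it to follow a genuine run.

**Lemma 5.** *Let $N\notin\mathcal H$. Suppose that a trajectory of $\mathcal P_N$ and a time $t\ge0$ satisfy $v(t)\ne0$ and*

$$
m(s)\le\theta\,2^{s-t}|v(t)|\qquad\text{for all }s\ge t.
\tag{11}
$$

*Then $\|u(t+H+kL)\|\ge\Lambda^k|v(t)|/4$ for all $k\ge0$.*

*Proof.* Put $t_k=t+H+kL$. By (7), (11) and Lemma 3,

$$
|\bar v(t_0)-v(t)|\le(H+1)\,\theta\,2^H|v(t)|\le|v(t)|/2.
$$

Define

$$
\omega_e^k=\frac{w_e(t_k)}{N\Lambda^k\,\bar v(t_0)},\qquad
\eta_k=\frac{2^{-k}}{120EN}.
$$

By (5) and (11), $m(s)\le\eta_kN\Lambda^k|\bar v(t_0)|$ for $t_k\le s<t_k+L$. Lemma 3 then has two consequences. First, the balances and tests at time $t_k$, normalized in the same way as $\omega_e^k$, have maximum norm at most $\eta_k$. Second, at most one edge satisfies $\|\omega_e^k\|_\infty>\eta_k$.

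We construct an infinite run $e_0,e_1,\dots$ from $c_0=(N,0,0)$ such that, writing

$$
\omega_{e_k}^k=(\alpha_k,\ \alpha_kc_k+\xi_k),\qquad \alpha_{-1}=1,\quad \xi_{-1}=0,
$$

one has

$$
|\alpha_k-\alpha_{k-1}|\le\frac{2^{-k}}{24},\qquad
\|\xi_k-\xi_{k-1}\|_\infty\le\frac{(2+k)2^{-k}}{24}.
\tag{12}
$$

Since $\sum_{k\ge0}(2+k)2^{-k}=6$, these bounds up to index $k$ imply

$$
|\alpha_k-1|\le1/12,\qquad \|\xi_k\|_\infty\le1/4.
\tag{13}
$$

In particular, every edge $e\ne e_k$ satisfies $\|\omega_e^k\|_\infty\le\eta_k$.

Suppose that $e_0,\dots,e_{k-1}$ have been constructed and lead to the vertex $j$ with counters $c_k$. For $k=0$, $j$ is the source. Since $N\notin\mathcal H$, $j$ is not the sink, so it has a balance. The main incoming term of the normalized balance at time $t_k$ is

$$
\mu=(\alpha_{k-1},\ \alpha_{k-1}c_k+\xi_{k-1}).
$$

Indeed, $\mu=b/N$ for $k=0$, and $\mu=M_{e_{k-1}}\omega_{e_{k-1}}^{k-1}$ for $k\ge1$.

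For $k=0$ there are no incoming edges. For $k\ge1$, each other incoming edge contributes at most $2\eta_{k-1}=4\eta_k$, because $\|M_e\|_\infty\le2$. Hence

$$
\Big\|\sum_{e\text{ out of }j}\omega_e^k-\mu\Big\|_\infty\le4E\eta_k.
$$

Since $\|\mu\|_\infty\ge11/12$, the vertex $j$ has an outgoing edge. Let $e_k$ be an outgoing edge that maximizes $\|\omega_e^k\|_\infty$. Each of the others contributes at most $\eta_k$, so

$$
\|\omega_{e_k}^k-\mu\|_\infty\le5E\eta_k=\frac{2^{-k}}{24N}.
$$

The first component gives the first bound in (12). The remaining components equal $(\alpha_k-\alpha_{k-1})c_k+\xi_k-\xi_{k-1}$. Together with $\|c_k\|_\infty\le N+k$, they give the second bound.

It remains to check the test on $e_k$. From $\|Z_{e_k}(\alpha_kc_k+\xi_k)\|_\infty\le\eta_k$ and (13),

$$
\|Z_{e_k}c_k\|_\infty\le\frac{12}{11}\Big(\frac14+\frac1{120}\Big)<1.
$$

The vector $Z_{e_k}c_k$ has integer entries, so it is zero. Thus $e_k$ extends the run.

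Finally, (13) gives $\|w_{e_k}(t_k)\|\ge\frac{11}{12}N\Lambda^k|\bar v(t_0)|\ge\Lambda^k|v(t)|/4$. $\square$

### 4.3. Undecidability

**Theorem 1.** *The plants $\mathcal P_N$ have integer matrices computable from $N$, fixed dimensions, two unmeasured states and $p\in\mathbb R^2$. The matrix $\Phi$ is nilpotent, and only $C_q,D_q$ depend on $N$. Moreover:*

*(a) If $N\in\mathcal H$, a periodic memoryless linear output feedback brings every initial state to zero in a fixed finite time, for every sequence $\Delta$ of any size. The robustness margin is infinite.*

*(b) If $N\notin\mathcal H$, let $x(0)$ have $v(0)$ as its only nonzero component, however small. For every controller there is an admissible $\Delta$ such that*

$$
\limsup_{t\to\infty}\,2^{-t}\|x(t)\|>0.
\tag{14}
$$

*No algorithm distinguishes (a) from (b). In particular, ROFS and RDB are undecidable.*

*Proof.* The structural statements follow from Section 3. For (a), repeat the gains of Lemma 4 with period $T$.

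For (b), choose $\Delta$ by Lemma 2(ii). Suppose first that (11) holds at some $t$ with $v(t)\ne0$. Since $u(s)$ is part of $x(s+1)$ and $\Lambda>2^L$, Lemma 5 gives (14).

Otherwise, for each $t$ with $v(t)\ne0$ there is $s\ge t$ such that $m(s)>\theta\,2^{s-t}|v(t)|$. By (4) and $\kappa\theta=16$,

$$
2^{-(s+3)}|v(s+3)|\ge2^{-t}|v(t)|.
$$

Iterating from $t=0$ again gives (14). The last assertions follow from Lemma 1. $\square$

Call $T$ a *contraction horizon* if some controller achieves $\|x(T)\|\le1/2$, with uniformly bounded intermediate states, for all $\|x(0)\|\le1$ and all admissible $\Delta$.

**Corollary 1.** *(i) An always terminating test that accepts only positive instances of ROFS rejects infinitely many plants $\mathcal P_N$ with infinite robustness margin.*

*(ii) The least contraction horizon of $\mathcal P_N$, for $N\in\mathcal H$, is not bounded by any computable function of $N$.*

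*Proof.* (i) Otherwise, correcting finitely many answers would give an algorithm for $\mathcal H$.

(ii) A contraction horizon exists in case (a). None exists in case (b), since repeating the corresponding controller with rescaling would keep all trajectories from the unit ball bounded.

For given $N$ and $T$, being a contraction horizon is a first-order sentence over the reals. Its quantifiers are

$$
\exists R\ \ \forall y(0)\,\exists u(0)\cdots\forall y(T-1)\,\exists u(T-1)\ \ \forall x(0),\Delta(0),\dots,\Delta(T-1).
$$

It states that admissible data with $\|x(0)\|\le1$ that produce these outputs give $\|x(t)\|\le R$ for $t\le T$ and $\|x(T)\|\le1/2$. Such sentences are decidable [20]. A computable bound on the horizon would therefore decide $\mathcal H$. $\square$

**Corollary 2.** *COFS is undecidable in a fixed dimension, with two unmeasured states and $p\in\mathbb R^2$, for any fixed positive constraint bounds.*

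*Proof.* Add to $\mathcal P_N$ a measured state $\sigma\in\mathbb R^2$ and an input $u_\sigma$, with $\sigma(t+1)=u_\sigma(t)$. A memoryless law for the enlarged plant, started from $\sigma(0)=0$, is a controller for $\mathcal P_N$. If $N\notin\mathcal H$, it fails by Theorem 1(b).

Let $N\in\mathcal H$, and take the $T$-periodic gains of Theorem 1(a). Choose distinct unit vectors $\nu_j\in\mathbb R^2$, indexed modulo $T$. Let $j(\sigma)=j$ if $\sigma$ is a positive multiple of $\nu_j$, and let $j(\sigma)=0$ otherwise. Apply

$$
u=K(j(\sigma))\,y,\qquad
u_\sigma=\big(\|y\|+\|\sigma\|/2\big)\,\nu_{j(\sigma)+1}.
$$

From the first instant at which $(y,\sigma)\ne0$, the index $j(\sigma)$ advances by one at each step. Before that instant $y=0$ and $u=0$, which agrees with every gain. Hence $x$ follows the periodic closed loop from some initial phase.

Consequently $x(t)=0$ for $t\ge2T$, and $\|x(t)\|$ is bounded by a constant multiple of $\|x(0)\|$, uniformly over admissible $\Delta$. Since $\|\sigma(t+1)\|=\|y(t)\|+\|\sigma(t)\|/2$, the enlarged loop is globally exponentially stable. Its inputs and outputs are bounded by a constant multiple of the initial norm, so all constraints hold near the origin. $\square$

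## 5. Dead-beat control with one unmeasured state or one uncertainty input

Let $\mathcal B=\operatorname{Im}B_p$ and $\mathcal K=\ker C$. Starting from $\mathcal V_0=\mathcal S_0=\{0\}$ and $\mathcal W_0=\mathbb R^n$, define

$$
\begin{aligned}
\mathcal V_{k+1}&=\{x:\ C_qx+D_qu=0\text{ and }\Phi x+Gu\in\mathcal V_k\text{ for some }u\},\\
\mathcal S_{k+1}&=\mathcal B+\Phi(\mathcal S_k\cap\mathcal K),\\
\mathcal W_{k+1}&=\mathcal B+\Phi(\mathcal W_k\cap\mathcal K).
\end{aligned}
$$

The first two sequences increase and the third decreases. They reach their limits $\mathcal V,\mathcal S,\mathcal W$ within $n$ steps, and $\mathcal S\subseteq\mathcal W$. The space $\mathcal V$ consists of the states that can be steered to zero while keeping $q=0$. Consider the following conditions.

- **(C1)** $\operatorname{Im}\Phi^n$ is contained in the reachable subspace of $(\Phi,G)$.
- **(C2)** The unobservable subspace of $(C,\Phi)$ is contained in $\ker\Phi^n$.
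- **(C3)** $\mathcal W\cap\mathcal K\subseteq\ker C_q$.
- **(C4)** $\mathcal S\subseteq\mathcal V$.

### 5.1. Sufficient conditions

**Lemma 6.** *Under (C1)–(C4), some controller gives $x(t)=0$ for $t\ge6n$, for every initial state and every sequence $\Delta$ of any size.*

*Proof.* The fixed-point equations for $\mathcal S$ and $\mathcal W$ show that $\Phi$ induces a surjection

$$
(\mathcal W\cap\mathcal K)/(\mathcal S\cap\mathcal K)\longrightarrow\mathcal W/\mathcal S.
$$

Comparing dimensions gives $\dim C\mathcal W\le\dim C\mathcal S$. Hence $C\mathcal W=C\mathcal S$.

Use an observer with prediction $\bar x(0)=0$, $\bar x(t+1)=\Phi\hat x(t)+Gu(t)$. For $t<n$, apply $u=0$ and choose $\hat x(t)\in\bar x(t)+\mathcal W_t$ with $C\hat x(t)=y(t)$. By induction $x(t)-\bar x(t)\in\mathcal W_t$, whatever $p$ is, so this choice is possible.

For $t\ge n$, the equality $C\mathcal W=C\mathcal S$ allows the correction $\hat x-\bar x$ to be chosen in $\mathcal S$. The error $x-\hat x$ stays in $\mathcal W\cap\mathcal K$. By (C3) and (C4),

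$$
q(t)=C_q\hat x(t)+D_qu(t),\qquad
\hat x(t+1)\in\Phi\hat x(t)+Gu(t)+\mathcal V.
\tag{15}
$$

Using a basis adapted to the spaces $\mathcal V_k$, choose $F$ such that

$$
(C_q+D_qF)\mathcal V=0,\qquad (\Phi+GF)\mathcal V_{k+1}\subseteq\mathcal V_k.
$$

A *round* starting at time $\tau\ge n$ lasts $2n$ steps and applies $u=F\hat x+u'$. During the first $n$ steps, $u'$ is a sequence that steers $\hat x(\tau)$ to zero for the pair $(\Phi+GF,G)$. It exists by (C1). During the last $n$ steps, $u'=0$.

By (15), $\hat x(t)\in\mathcal V$ for $\tau+n\le t\le\tau+2n$. Hence $q=0$ and $p=0$ during the last $n$ steps. By (C2), the inputs and outputs of these steps determine $x(\tau+2n)$ exactly.

Perform one round from time $n$, reset $\hat x(3n)=x(3n)$, and perform a second round. In the second round the error starts at zero and therefore stays in $\mathcal S\cap\mathcal K$. Thus $x(5n)$ is known and belongs to $\mathcal V+\mathcal S=\mathcal V$. From then on apply $u=Fx$. This keeps $q=0$, so the state remains known, and it is zero from time $6n$ on. $\square$

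### 5.2. Necessary conditions

**Lemma 7.** *If RDB has a positive answer, then (C1)–(C3) hold. Moreover, $\Phi^i\zeta\in\mathcal V$ whenever $\zeta\in\mathcal B$, $i\ge0$ and $C\Phi^j\zeta=0$ for all $0\le j<i$.*

*Proof.* Fix a dead-beat controller. Taking $\Delta=0$ gives (C1). It also gives (C2), because an unobservable initial state produces the same inputs as the zero initial state.

Suppose that (C3) fails. We claim that, for each $t$, some output history is compatible with all states $x(t)$ in a nonempty relatively open subset of a translate of $\mathcal W_t\cap\mathcal K$. For $t=0$, take $y(0)=0$.

Given the claim at time $t$, all these states receive the same input. Since $C_q$ does not vanish on $\mathcal W_t\cap\mathcal K$, the norm of $q(t)$ is bounded away from zero on a smaller open subset. There, every sufficiently small $p(t)$ is admissible. The successor states thus contain a relatively open subset of a translate of $\mathcal W_{t+1}$. Fixing the output of one point of this subset proves the claim at time $t+1$.

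Since $\mathcal W_t\cap\mathcal K\ne\{0\}$, nonzero states occur at every time. This contradiction proves (C3).

Finally, suppose that $\Phi^i\zeta\notin\mathcal V$ for some $\zeta,i$ as in the statement. Start from $x(0)\notin\mathcal V$. Whenever $x(t)\notin\mathcal V$, continue with $\Delta=0$. The state must reach zero, so the definition of $\mathcal V$ implies that $q(s)\ne0$ for some $s\ge t$.

At that instant apply instead $p(s)=\alpha\zeta$, with $\alpha$ small enough to be admissible, and then $\Delta=0$ again. Outputs and inputs up to time $s+i$ do not depend on $\alpha$. Hence $x(s+i+1)$ is a fixed vector plus $\alpha\Phi^i\zeta$, and $\alpha$ can be chosen so that it lies outside $\mathcal V$. Repeating this step produces nonzero states at arbitrarily late times, a contradiction. $\square$

### 5.3. Exact test

**Theorem 2.** *Suppose that (1) has at most one unmeasured state, or that $\operatorname{rank}B_p\le1$. Then RDB has a positive answer if and only if (C1)–(C4) hold. These conditions can be checked in polynomial time. When they hold, one controller is dead-beat for uncertainties of every size.*

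*Proof.* By Lemmas 6 and 7, the equivalence and the last assertion follow once $\mathcal S$ is shown to be spanned by the vectors $\Phi^i\zeta$ of Lemma 7.

Let $\dim\mathcal K\le1$. Either $\mathcal B\cap\mathcal K=\{0\}$ and $\mathcal S=\mathcal B$, or $\mathcal K\subseteq\mathcal B$ and $\mathcal S=\mathcal B+\Phi\mathcal K$. Both cases have the required form.

Let $\mathcal B=\operatorname{span}\{\zeta\}$, and let $i$ be the first index with $C\Phi^i\zeta\ne0$. Take $i=n-1$ if there is no such index. The recursion gives $\mathcal S=\operatorname{span}\{\zeta,\Phi\zeta,\dots,\Phi^i\zeta\}$, as required.

Finally, unrolling the recursions for $n$ steps expresses each subspace as a linear image of the kernel of a rational matrix of polynomial size. All four inclusions therefore reduce to rank computations. $\square$

**Remark 3.** The plant of Remark 2 is dead-beat stabilizable but violates (C4), since the direction of $v$ belongs to $\mathcal S$ and not to $\mathcal V$. Theorem 1 shows that, with two unmeasured states and two uncertainty inputs, no computable condition can take the place of (C4).

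The threshold is thus exact for RDB and for the alternative (a)/(b). No claim is made about the decidability of ROFS below it. The plants $\mathcal P_N$ are specially structured and have a large, though fixed, number of inputs, measured states and components of $q$. Generic plants and continuous-time plants are not covered by Theorem 1.
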